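# Forgeable Sets and the Exact Cost of Sybil-Proofness in Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers invite their neighbors to a sale, and they can also invite fake identities of their own. We ask what resisting this attack costs on a *given* network. We sell one item. The mechanism may be designed for the shape of the network and may withhold the item, but it must be individually rational and Sybil-proof on every network.

The answer is governed by *forgeable sets*: groups of buyers that one buyer can cut off and replace by an exact copy. A non-deficit mechanism secures the full value of every buyer outside these sets. When values are unbounded, no mechanism secures any positive fraction of the value of a buyer inside one, even with lotteries and subsidies. On undirected networks, the seller needs to know only the number of trusted buyers.

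We also study revenue under known independent regular priors. The worst-case ratio between Myerson's revenue and the best Sybil-proof revenue is exactly the anonymous-pricing constant $\mathcal C^*\approx 2.62$.

## 1 Introduction

A seller who knows few buyers can reach more by asking them to spread the news. Diffusion auctions [6] make this safe for buyers, who would otherwise prefer to keep competitors out. Chen, Deng, Wang, Wu and Zhao [1] observed that these auctions reward fake identities, and proposed the Sybil tax mechanism (STM) in response. They identified a set $\Gamma$ of vertices that cannot be fake, starting from an optional trusted set $\Gamma_0$. They also proved that every deterministic, individually rational, non-deficit, Sybil-proof mechanism has worst-case efficiency ratio zero.

That worst case ranges over all networks, and its proof uses only short paths. This leaves a natural question.

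> On a given network, which buyers' values can a Sybil-proof auction guarantee, and how much revenue can it raise?

One might expect the first answer to be $\Gamma$, since any other vertex might be fake. The true answer can be much larger. What matters is whether a buyer can remove a real competitor and leave the network looking unchanged.

### 1.1 Our Contribution

We define a set of buyers $\Lambda(G)$, computable in polynomial time, and prove the following for a single item.

1. **An exact characterization.** A non-deficit Sybil-proof mechanism designed for the shape of $G$ obtains welfare at least $\max_{x\in\Lambda(G)}v_x$. For $x\notin\Lambda(G)$ and unbounded values, no individually rational Sybil-proof mechanism guarantees a positive fraction of $v_x$. Hence the best efficiency ratio on each network is either one or zero.
2. **Little knowledge on undirected networks.** One polynomial-time mechanism, given only the number of trusted buyers, attains this guarantee on all undirected networks and all out-trees.
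3. **Certification.** The number of identities that must be certified for full efficiency equals the maximum number of disjoint forgeable sets.
4. **A tight revenue ratio.** With known independent regular priors, Sybil-proofness costs a factor of exactly $\mathcal C^*\approx2.62$ in the worst case.

The impossibility results in items 1 and 4 cover randomized mechanisms that may run a deficit.

### 1.2 Related Literature

Xiao et al. [9] gave another false-name-proof auction. They also showed that, for deterministic mechanisms, ratio zero already follows from incentive compatibility and budget balance. Zhang et al. [10] recently gave randomized Sybil-proof auctions for values in $[0,1]$, whose welfare guarantees have an additive error. Pan et al. [8] characterized Sybil-proof auctions without a network.

Zhang, Zheng and Zhao [11] obtained Myerson's revenue [7] on networks of a prescribed size, in the absence of Sybils. Our mechanism builds on two of their ideas: withholding the item until a target structure appears, and charging a buyer the lowest price she could obtain by a deviation.

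Conitzer et al. [3] treated vertices separated from trusted ones by a small cut as suspect, and studied how few vertices must be verified. On undirected networks, our forgeable sets correspond to their suspects for cuts of size one. What we add is the auction characterization and the directed theory.

Jin et al. [4, 5] identified $\mathcal C^*$ as the gap between Myerson's auction and a single posted price. We use their results as stated in Section 5. Our part is to show that no Sybil-proof mechanism closes this gap.

## 2 Preliminaries

We follow the model of [1]. A *network* $G$ is a finite loopless directed graph. It has a seller $s$, who has no incoming edges and from whom all vertices are reachable. The other vertices are buyers, and those in $\Gamma_0$ are marked as *trusted*. Buyer $i$ has out-neighbors $r(i)$ and a value $v_i\in[0,\infty)$. Isomorphisms preserve the seller and the marks.

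A network is *undirected* if every edge between buyers appears in both directions. It is an *out-tree* if every buyer has exactly one in-neighbor. A vertex $x$ *dominates* $y$ if every path from $s$ to $y$ contains $x$. We write $\alpha(x)$ for the set of vertices dominated by $x$, including $x$.

### 2.1 Mechanisms and Their Objectives

A mechanism maps each network with bids to winning probabilities $\pi_i$, with $\sum_i\pi_i\le1$, and expected payments $t_i$. It is measurable in the bids and invariant under isomorphism. In particular, it does not break ties by name.

Under truthful reports, utility is $u_i=v_i\pi_i-t_i$, welfare is $\mathcal{SW}=\sum_i v_i\pi_i$, and revenue is $\mathcal R=\sum_i t_i$. A mechanism is *individually rational* (IR) if always $u_i\ge0$, and *non-deficit* if always $\mathcal R\ge0$.

Its *efficiency ratio on $G$* is $\inf_{v\ne0}\mathcal{SW}(G,v)/\max_i v_i$. It is *efficient on $G$* if this ratio is one.

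### 2.2 Attacks and Sybil-Proofness

**Definition 1 (Attack).** An *attack* by buyer $i$ on $G$ adds a finite set $\Phi$ of untrusted vertices. It gives each vertex of $\Phi\cup\{i\}$ a new set of out-neighbors within $\Phi\cup\{i\}\cup r(i)$. Its *result* is the part reachable from $s$. A buyer of $G$ *survives* if she is in the result, and is *concealed* otherwise. The *null attack* changes nothing.

**Definition 2 (SP).** A mechanism is *Sybil-proof* if, for every $(G,v)$, every attack by a buyer $i$, and all bids of her identities,
$$u_i(G,v)\ \ge\ \sum_z\,(v_i\pi_z-t_z).$$
The sum runs over her identities in the result, where the other survivors keep their bids.

The null attack shows that SP includes truthful bidding. Note also that an attacker dominates every buyer she conceals.

### 2.3 A Limitation of the Sybil Tax Mechanism

Let $G_1$ have edges $s\to a$, $s\to b$, $a\to x$, $x\to b$, and no trusted buyers. Then $x\notin\Gamma$. If $v_a=1$ and $v_b=0$, STM gives the item to $a$, however large $v_x$ is.

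Yet $a$ cannot replace $x$ by a copy, because she does not know $b$. The edge $x\to b$ is a witness that $x$ was invited. We will see that $G_1$ admits an efficient Sybil-proof auction.

## 3 Analysis of Forgery

### 3.1 Forgeable Sets

**Definition 3.** A nonempty set $D$ of untrusted buyers is *forgeable at* a buyer $i\notin D$ if

1. every in-neighbor of a vertex of $D$ lies in $D\cup\{i\}$, and
2. every out-neighbor of a vertex of $D$ lies in $D\cup\{i\}\cup r(i)$.

We write $\Lambda(G)$ for the set of buyers that belong to no forgeable set.

Such a buyer $i$ can redirect her edges into $D$ to a Sybil copy of $D$. The result is isomorphic to $G$, and she chooses all the bids on $D\cup\{i\}$.

The set $\Gamma$ of [1] starts from $\{s\}\cup r(s)\cup\Gamma_0$. It repeatedly adds any vertex reached by disjoint paths from two members. Every path entering $D$ passes through $i$, so $\Gamma$ never meets $D$. Thus $\Lambda(G)$ contains all buyers of $\Gamma$. The inclusion is strict for $G_1$, which has no forgeable set.

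Copying is not the only way to reproduce a network. Take the edges $s\to a$, $a\to x,y,p$, together with $x\to m$, $y\to m$ and $p\to q$. Buyer $a$ can conceal $\{x,p,q\}$, let $y\to m$ play the role of $p\to q$, and add a fake copy of $\{x,y,m\}$. The concealed set is not forgeable. In other examples the attacker herself changes roles. Our first theorem shows that such rearrangements endanger no further buyers.

**Theorem 1.** *If the result of an attack on $G$ is isomorphic to $G$, then every concealed buyer belongs to a forgeable set.*

The proof iterates the isomorphism and sorts the vertices that eventually disappear into forgeable sets. It is given in Appendix A.

### 3.2 Forgeable Buyers Cannot Be Protected

**Theorem 2.** *Let $x$ be a buyer outside $\Lambda(G)$. Every IR and SP mechanism satisfies*
$$\inf_{v:\,v_x>0}\ \frac{\mathcal{SW}(G,v)}{v_x}=0 .$$

This strengthens the impossibility theorem of [1] by dropping both determinism and non-deficiency.

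The idea is as follows. To leave the item to $x$ with constant probability, the forger must be paid an amount linear in $v_x$. Truthfulness lets the seller collect only $o(v_x)$ from $x$. So the forger can earn unlimited money by faking a rich $x$. The proof is in Appendix A.

## 4 Sybil Witness Mechanism

The mechanism has two parameters: a class $\mathcal W$ of target networks, closed under isomorphism, and a reserve price $\kappa\ge0$.

> **Sybil Witness Mechanism, $\mathrm{SWM}[\mathcal W,\kappa]$**
>
> 1. Given the reported network and bids $b$, an *option* of buyer $i$ is an attack by $i$ on this network whose result lies in $\mathcal W$.
> 2. The *cost* of an option is the maximum of $\kappa$ and the bids of its survivors other than $i$.
> 3. The price $p_i$ is the least cost of an option of $i$, or $\infty$ if she has none. Buyer $i$ is a *claimant* if $b_i\ge p_i$.
> 4. Buyer $j$ *blocks* $i$ if $j$ has an option of cost at most $b_j$ that conceals $i$.
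> 5. A uniformly chosen unblocked claimant wins and pays her price. Nobody else pays. If there is no unblocked claimant, the item is unsold.

The random choice matters only when bids tie.

For example, let $[G]$ denote the isomorphism class of $G$. On $G_1$, the mechanism $\mathrm{SWM}[[G_1],0]$ is a second-price auction. If $a$ also knows $b$, she could forge $x$. The mechanism then offers her the price $v_b$ directly, so forging gains her nothing.

**Theorem 3.** *For all $\mathcal W$ and $\kappa$, $\mathrm{SWM}[\mathcal W,\kappa]$ is IR, non-deficit and SP.*

A blocked buyer cannot escape, because the blocking option never sees her report. An unblocked buyer cannot lower her price, because an attack followed by an option is itself an option. Combining Theorems 1–3 gives the characterization.

**Theorem 4 (Main).** *On every network $G$, $\mathrm{SWM}[[G],0]$ has welfare at least the highest value in $\Lambda(G)$. Its revenue is at least the second-highest value in $\Lambda(G)$, taken as zero if there is none. No IR and SP mechanism guarantees a positive fraction of any other buyer's value.*

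*In particular, the best efficiency ratio on $G$ among IR and SP mechanisms is one if $G$ has no forgeable set, and zero otherwise.*

This mechanism uses the shape of $G$, and we do not claim that it runs in polynomial time. Both drawbacks disappear in two important cases. Let $\mathcal W_k$ be the class of networks with at least $k$ trusted buyers.

**Theorem 5.** *$\mathrm{SWM}[\mathcal W_k,0]$ runs in polynomial time. It attains the guarantees of Theorem 4 on every undirected network and every out-tree with exactly $k$ trusted buyers.*

The proofs for this section are in Appendix B.

## 5 Revenue under Priors

We now give the seller independent regular priors on the buyers' values. As in [4], *regular* means that the revenue curve is concave in the quantile, which permits an atom at the top of the support. Let $\mathrm{OPT}$ be Myerson's revenue when all buyers are present, and let $\mathrm{AP}=\sup_p\, p\Pr[\max_i v_i\ge p]$. Define
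$$\mathcal C^*=2+\int_1^\infty\big(1-e^{-Q(p)}\big)\,dp\approx2.62,\qquad Q(p)=\ln\frac{p^2}{p^2-1}-\frac12\sum_{m\ge1}\frac1{m^2p^{2m}} .$$

For $\lambda,a>0$, the *triangular* prior $T(\lambda,a)$ has $\Pr[v<x]=x/(x+\lambda)$ for $0\le x\le a$. It puts the remaining mass $q=\lambda/(a+\lambda)$ at $a$. It is regular. We use two published results.

- **Fact A** ([4, Theorem 1]). For independent regular priors, $\mathrm{OPT}\le\mathcal C^*\cdot\mathrm{AP}$.
- **Fact B** ([5]; see [4, Example 1 and Theorem 3]). For each $\varepsilon>0$ there are $n\ge2$ and priors $T(1,\infty),T(\lambda_2,a_2),\dots,T(\lambda_n,a_n)$, with $\infty>a_2>\dots>a_n$, such that $\mathrm{AP}\le1$ and
$$1+\sum_{i=2}^n a_iq_i\prod_{2\le j<i}(1-q_j)\ \ge\ \mathcal C^*-\varepsilon .$$

If identities could not be faked, a seller who knew the buyers would earn $\mathrm{OPT}$ by refusing to sell until all of them appeared. The loss in the next theorem is therefore due to fake identities.

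**Theorem 6.**

1. *For every network and all independent regular priors, IR, non-deficit and SP mechanisms achieve expected revenue arbitrarily close to $\mathrm{AP}$, which is at least $\mathrm{OPT}/\mathcal C^*$.*
2. *For every $\varepsilon>0$, there are a directed path with no trusted buyers and independent regular priors, with $0<\mathrm{OPT}<\infty$, on which every IR and SP mechanism earns at most $(1/\mathcal C^*+\varepsilon)\,\mathrm{OPT}$. This holds even if the mechanism knows the path and the prior at each position.*

Part 1 only needs a reserve price. For part 2, we pad the path with buyers of value zero. Sybil-proofness then forces cash rewards to the remaining buyers to be exponentially small. A mechanism could still compensate those buyers with lotteries, and a convex potential shows that this does not help. The proof is in Appendix D.

## 6 Discussion

### 6.1 How Many Identities Must Be Certified?

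**Theorem 7.** *The inclusion-minimal forgeable sets of $G$ are pairwise disjoint. The least number of additional trusted buyers needed for an IR and SP mechanism to be efficient on $G$ equals the maximum number of pairwise disjoint forgeable sets. An optimal choice, and the set $\Lambda(G)$, can be found in polynomial time.*

In an out-tree, the minimal forgeable sets are the single untrusted leaves not adjacent to the seller. On a directed path of $n\ge2$ untrusted buyers, one certificate therefore suffices. Placing every buyer in $\Gamma$ would take $n-1$.

### 6.2 How Much Must the Seller Know?

Suppose the seller knows only that the network belongs to an isomorphism-closed class $\mathcal W$.

**Theorem 8.** *Some IR, non-deficit and SP mechanism is efficient on every network of $\mathcal W$ if and only if no attack that turns a network of $\mathcal W$ into a network of $\mathcal W$ conceals a buyer.*

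For example, neither $G_1$ nor $G_1-x$ has a forgeable set, but no such mechanism is efficient on both. So Theorem 5 cannot extend to all directed networks. Both theorems of this section are proved in Appendix C.

## 7 Conclusions

Forgeable sets determine whose value a Sybil-proof auction can guarantee on a given network. With independent regular priors, a single posted price attains the best worst-case fraction of Myerson's revenue.

Several questions remain. Our revenue bound uses a directed path and non-identical priors, and we do not know the ratio for undirected networks or identical priors. We also leave open the corresponding ratio for expected welfare, and whether the guarantee of Theorem 4 can always be attained in polynomial time.

# Appendix

## A Proofs on Forgery

### A.1 The Proof of Theorem 1

Let $i$ be the attacker, $G'$ the result, and $\sigma:G'\to G$ an isomorphism. Let $\Phi$ be the set of Sybils in $G'$, and let $S=V(G)\cap V(G')$. The definition of an attack gives two facts.

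- Every edge of $G'$ within $S$ is an edge of $G$.
- In $G'$, edges enter $\Phi$ only from $\Phi\cup\{i\}$, and leave $\Phi$ only toward $\{i\}\cup r(i)$.

Consequently, deleting the Sybils from a path of $G'$ from $s$ to a vertex of $S$ leaves a path of $G$.

Draw an arrow from $z$ to $\sigma(z)$ for each $z\in S\cup\Phi$. The arrows split $V(G)\cup\Phi$ into cycles and paths. Each path starts in $\Phi$ and ends at a concealed buyer.

Let $C$ be the set of vertices on cycles, and let $X=V(G)\setminus C$. Then $s\in C$, and $X$ contains every concealed buyer. No member of $X$ is trusted, since $\sigma$ preserves marks. We show that $X$ is a union of forgeable sets.

**Step 1: $i\in C$.** Let $Y=\{x\in V(G):|\alpha(x)|\ge|\alpha(i)|\}$. A concealed buyer is strictly dominated by $i$, so $Y\subseteq S$. Write $\alpha'$ for dominated sets in $G'$, and take $x\in Y$. Dominated sets are nested or disjoint, so there are two cases.

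- Suppose $x$ dominates $i$. The same vertices are reachable while avoiding $x$ in $G$ and in $G'$. The two networks have the same size, so $|\alpha'(x)|=|\alpha(x)|$.
- Suppose $\alpha(x)\cap\alpha(i)=\emptyset$. All of $\alpha(x)$ survives. By the remark on paths, $\alpha(x)\subseteq\alpha'(x)$.

In both cases $|\alpha(\sigma x)|=|\alpha'(x)|\ge|\alpha(i)|$. Thus $\sigma$ permutes $Y$, and $i\in Y\subseteq C$.

**Step 2: $\sigma$ is an automorphism of the induced graph $G[C]$.** The map $\sigma^{-1}$ sends edges of $G[C]$ to edges of $G'$ within $C\subseteq S$. These are edges of $G[C]$. An injection of a finite edge set into itself is a bijection.

**Step 3: owners.** Each $x\in X$ equals $\sigma^m(\varphi)$ for a unique $\varphi\in\Phi$ and $m\ge1$. Call $m$ the *age* of $x$, and call the buyer $o(x)=\sigma^m(i)\in C$ its *owner*. We claim that every edge $(u,x)$ of $G$ satisfies:

- **(a)** If $x\in X$, then either $u=o(x)$, or $u\in X$ and $o(u)=o(x)$.
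- **(b)** If $u\in X$ and $x\in C$, then $x\in\{o(u)\}\cup r(o(u))$.

In both proofs, let $(u',x')=(\sigma^{-1}u,\sigma^{-1}x)$, which is an edge of $G'$.

We prove (a) by induction on the age of $x$. If the age is one, then $x'\in\Phi$. So $u'=i$ or $u'\in\Phi$, which gives the claim. Otherwise $x'\in X$ is younger than $x$, and there are two cases.

- If $u'\in S$, then $(u',x')$ is an edge of $G$. Apply the induction hypothesis and then $\sigma$.
- If $u'\in\Phi$, then $x'\in r(i)$, because $x'\ne i$ by Step 1. The hypothesis for the edge $(i,x')$ gives $o(x')=i$. Hence $o(x)=\sigma(i)=o(u)$.

We prove (b) by induction on the age of $u$. Here $x'\in C$. If $u'\in\Phi$, then $x'\in\{i\}\cup r(i)$. Otherwise $(u',x')$ is an edge of $G$, and the hypothesis gives $x'\in\{o(u')\}\cup r(o(u'))$. In either case, apply $\sigma$ and use Step 2.

By (a) and (b), each nonempty set $\{x\in X:o(x)=c\}$ is forgeable at $c$. ∎

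### A.2 The Proof of Theorem 2

Let $D\ni x$ be forgeable at $i$. Give $i$ value $a$, give $x$ value $b$, and give everyone else value zero. Let $\Pi(a,b)$ and $T(a,b)$ be the total winning probability and total payment of $D\cup\{i\}$. Since $i$ can forge $D$, for all $a,b,a',b'\ge0$,
$$u_i(a,b)\ \ge\ a\,\Pi(a',b')-T(a',b').\tag{1}$$

Suppose that $\mathcal{SW}\ge\rho v_x$ always holds on $G$, where $\rho>0$. Let $\Pi^*=\sup\Pi$. Fix $(a_0,b_0)$ with $\Pi(a_0,b_0)\ge\Pi^*-\rho/4$, and put $K=T(a_0,b_0)$.

Take any $b>0$ and set $a=\rho b/2$. From $a\pi_i+b\pi_x\ge\rho b$ we get $\pi_x(a,b)\ge\rho/2$. Hence $\pi_i(a,b)\le\Pi^*-\rho/2$. By (1),
$$t_i(a,b)=a\pi_i(a,b)-u_i(a,b)\ \le\ K-\rho a/4=K-\rho^2b/8 .$$
A buyer of value zero can bid $a$, so also $t_i(0,b)\le K-\rho^2b/8$.

Next fix $b_1$ with $\pi_x(0,b_1)\ge\sup_b\pi_x(0,b)-\rho^2/16$. Since $x$ can bid $b_1$,
$$t_x(0,b)\ \le\ t_x(0,b_1)+\rho^2b/16 .$$

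The other members of $D$ pay at most zero, by IR. Hence $T(0,b)\to-\infty$ as $b\to\infty$. But (1) gives $u_i(0,0)\ge-T(0,b)$ for every $b$, a contradiction. ∎

## B Proofs on SWM

### B.1 The Proof of Theorem 3

The winner pays between zero and her bid, and nobody else pays. This gives IR and non-deficiency.

Suppose $i$ and $j$ are distinct unblocked claimants. Each survives the other's cheapest option, so
$$b_i\ge p_i\ge b_j\ge p_j\ge b_i .$$
Thus an unblocked buyer with $b_i>p_i$ is the only unblocked claimant. It follows that an unblocked truthful buyer has utility $(v_i-p_i)^+$.

Now fix a true profile $(G,v)$ and an attack by $i$ with result $G'$.

**Case 1: some $j$ blocks $i$ at the true profile.** The result of the blocking option contains $j$ but not $i$. So $j$ is reachable while avoiding $i$, and she appears in $G'$ with the same bid and neighbors.

Apply the same option to $G'$. A search from $s$ never reaches $i$, so it finds the same result at the same cost. Hence $j$ blocks every identity of $i$ in $G'$, and the attack earns zero.

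**Case 2: $i$ is unblocked at the true profile.** Suppose an identity $z$ of $i$ wins in $G'$. Perform the attack of $i$, and then the cheapest option of $z$.

Every edge created in either step starts at $i$ or a new vertex. It ends at $i$, a new vertex, or a member of the true set $r(i)$. So the combination is an attack by $i$ on $G$, and its result lies in $\mathcal W$.

Its survivors other than $i$ are survivors of $z$'s option, and they differ from $z$. So $z$ pays at least the truthful price $p_i$. The attack therefore earns at most $(v_i-p_i)^+$. ∎

### B.2 The Proofs of Theorems 4 and 5

**Lemma 1.** *Let $G\in\mathcal W$, and suppose some bid is at least $\kappa$. Let $L$ be a set of buyers, none of whom is concealed by any option. Then the item is sold, and the winner $i$ satisfies $b_i\ge p_i\ge\kappa$ and $p_i\ge b_x$ for all $x\in L\setminus\{i\}$.*

*Proof.* The null attack makes a highest bidder a claimant. Anyone who blocks a buyer is a claimant who strictly dominates her. So a claimant who is dominated by no other claimant is unblocked, and the item is sold. All of $L$ survives the winner's cheapest option. ∎

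*Proof of Theorem 4.* By Theorem 1, Lemma 1 applies with $\mathcal W=[G]$, $\kappa=0$ and $L=\Lambda(G)$. This gives the welfare and revenue bounds. The remaining claims follow from Theorems 2 and 3. ∎

*Proof of Theorem 5.* Let $G$ have exactly $k$ trusted buyers. Let $D\ne\emptyset$ be the set concealed by an option of $i$. Then $D$ has no trusted member. Its in-neighbors lie in $D\cup\{i\}$, because the seller and the other survivors keep their edges.

In an undirected network, every out-neighbor of $D$ is also an in-neighbor. In an out-tree, every child of a concealed buyer is concealed. In both cases $D$ is forgeable at $i$. So Lemma 1 applies with $L=\Lambda(G)$.

For the running time, it suffices to decide whether $i$ has an option concealing a given set $Z$ of other buyers. Prices and blocking are determined by polynomially many such questions.

The survivors of an attack depend only on which members of $r(i)$ the attacker's reachable identities point to. First check that no member of $Z$ is reachable from $s$ while avoiding $i$. Then keep exactly those neighbors of $i$ from which $Z$ is unreachable while avoiding $i$. This gives the largest set of survivors disjoint from $Z$. Check whether it includes at least $k$ trusted buyers. ∎

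## C Proofs for the Discussion

### C.1 The Proof of Theorem 7

Let $D$ be forgeable at $i$ and $D'$ at $j$, with $D\cap D'\ne\emptyset$. We show that $D\cap D'$ is forgeable. If $i=j$, this is immediate from the definition.

Otherwise $i$ and $j$ dominate a common vertex, so we may assume that $i$ strictly dominates $j$. Then $i\notin D'\cup\{j\}$, so $i$ has no edge into $D'$. Take $x\in D\cap D'$.

- An in-neighbor $u\ne j$ of $x$ lies in $D'$. So $u\ne i$, and therefore $u\in D$.
- An out-neighbor $y\notin\{j\}\cup r(j)$ of $x$ lies in $D'$. So $y\notin\{i\}\cup r(i)$, and therefore $y\in D$.

Thus $D\cap D'$ is forgeable at $j$, and distinct minimal forgeable sets are disjoint.

Certifying a set of buyers removes exactly the forgeable sets that it meets. By Theorem 4, efficiency becomes possible exactly when it meets all of them. One buyer from each minimal set is both necessary and sufficient. Every forgeable set contains a minimal one, so the number of minimal sets is also the maximum number of disjoint forgeable sets.

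For the algorithm, take each pair of buyers $i\ne x$. Close $\{x\}$ under adding in-neighbors other than $i$, and out-neighbors outside $\{i\}\cup r(i)$. If the closure avoids $s$ and $\Gamma_0$, it is the smallest set forgeable at $i$ that contains $x$. Otherwise there is no such set. These closures determine $\Lambda(G)$ and include all minimal forgeable sets. ∎

### C.2 The Proof of Theorem 8

Sufficiency follows from Theorem 3 and Lemma 1, with $\kappa=0$ and $L$ the set of all buyers.

For necessity, suppose $i$ conceals $x$ and turns $G\in\mathcal W$ into $G'\in\mathcal W$. Give $x$ value $b>3$, and give all buyers other than $i$ and $x$ value zero. By attacking, with her own bid $1$ and her Sybils bidding zero, $i$ wins for a total payment of at most $1$.

If $v_i=b-1$ and she is truthful, she loses to $x$. So she must be paid at least $b-2$. The same holds when $v_i=0$, since she can bid $b-1$.

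When $v_i=0$, buyer $x$ pays at most $1$, since a bid of $1$ would win. Everyone else pays at most zero. The revenue is at most $3-b<0$. ∎

## D The Proof of Theorem 6

For part 1, let $\mathcal W$ contain all networks. By Lemma 1, $\mathrm{SWM}[\mathcal W,\kappa]$ earns at least $\kappa\Pr[\max_i v_i\ge\kappa]$. Optimize $\kappa$ and apply Fact A. The rest of this appendix proves part 2.

### D.1 The Priors

Take $\lambda_1>1$ and $\lambda_2,\dots,\lambda_n>0$. Define
$$B_i(p)=\prod_{j\le i}\Big(1+\frac{\lambda_j}{p}\Big),\qquad H_i(p)=p\Big(1-\frac1{B_i(p)}\Big),\qquad B_0\equiv1 .$$
For $i\ge1$,
$$H_i'(p)=1-\frac{1+\sum_{j\le i}\lambda_j/(p+\lambda_j)}{B_i(p)}>0 .$$
Also $H_i(p)<p$, $H_i<H_{i+1}$, and $H_i(\infty)=\sum_{j\le i}\lambda_j>1$. So the equations $H_i(a_i)=1$ define numbers $a_1>\dots>a_n>1$. Give buyer $i$ the prior $T(\lambda_i,a_i)$, and write $F_i(x)=x/(x+\lambda_i)$.

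**Lemma 2.** *For every $\varepsilon>0$, the parameters can be chosen so that $\mathrm{OPT}\ge\mathcal C^*-2\varepsilon$.*

*Proof.* Offering the prices $a_1,a_2,\dots$ in order shows that
$$\mathrm{OPT}\ \ge\ \sum_i a_iq_i\prod_{j<i}(1-q_j).\tag{2}$$

Start from the instance of Fact B, where $\lambda_1=1$. There $H_i(a_i)$ is the revenue of the single price $a_i$, so $H_i(a_i)\le1$ for $i\ge2$. Raise each such $a_i$ until $H_i(a_i)=1$, keeping the $\lambda_j$ fixed. Both $a_iq_i$ and $1-q_i$ increase with $a_i$, so the sum in Fact B does not decrease.

Now take $\lambda_1$ slightly above $1$. The roots $a_2,\dots,a_n$ vary continuously. Moreover $a_1=\lambda_1/(\lambda_1-1)$, so $a_1q_1=1$, and $q_1\to0$ as $\lambda_1\downarrow1$. The right side of (2) therefore tends to at least $\mathcal C^*-\varepsilon$. ∎

We will use the following weights. Let $\psi_0\equiv1$, and for $i\ge1$ let
$$\psi_i(p)=\begin{cases}p+(1-p)\,B_i(\max\{p,1\}),&0\le p\le a_i,\\[2pt] 0,&p>a_i.\end{cases}$$

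**Lemma 3.** *For $i\ge1$, there is a finite nonnegative measure $\nu_i$ on $[1,a_i]$ with $\psi_i(p)=\int(y-p)^+\,d\nu_i(y)$. Moreover, for $0\le p\le a_i$,*
$$\psi_{i-1}(p)\ \ge\ p\,(1-F_i(p))+F_i(p)\,\psi_i(p).\tag{3}$$

*Proof.* Inequality (3) says $\psi_{i-1}(p)-p\ge F_i(p)(\psi_i(p)-p)$. For $p\ge1$ it is an equality, since $F_iB_i=B_{i-1}$. For $p<1$ it follows from $F_i(p)\le F_i(1)$.

Let $h(p)=p+(1-p)B_i(p)=B_i(p)(1-H_i(p))$. Then $h\ge0$ on $[1,a_i]$ and $h(a_i)=0$. Let $e_m$ be the elementary symmetric polynomials in $\lambda_1,\dots,\lambda_i$, with $e_0=1$ and $e_{i+1}=0$. Expanding $B_i$ gives
$$h(p)=\sum_{m=0}^i c_mp^{-m},\qquad c_m=e_m-e_{m+1}.$$

The sequence $(e_m)$ is log-concave by Newton's inequalities. So there is an $m_0$ with $c_m\le0$ for $m<m_0$ and $c_m\ge0$ for $m\ge m_0$. On $[1,a_i]$ it follows that
$$-p\,h'(p)=\sum_m m\,c_mp^{-m}\ge m_0\,h(p)\ge0,$$
$$p^2h''(p)=\sum_m m(m+1)\,c_mp^{-m}\ge m_0(m_0+1)\,h(p)\ge0 .$$

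On $[0,1]$, the function $\psi_i$ is the tangent to $h$ at $1$. Hence $\psi_i$ is convex and nonincreasing on $[0,\infty)$, linear on $[0,1]$, and zero beyond $a_i$. Take $\nu_i$ to be its second derivative as a measure. ∎

### D.2 The Path

Place buyers $1,\dots,n$ in this order on a directed path from the seller. Put $\ell\ge1$ *dummies*, buyers whose value is always zero, before buyer $1$, between consecutive buyers, and after buyer $n$. Their priors are regular and do not change $\mathrm{OPT}$.

Fix any IR and SP mechanism. Unless stated otherwise, dummies bid zero and buyer $j$ bids in $[0,a_j]$. Put
$$\eta=2a_1\Big/\binom{2\ell}{\ell}.$$
The next lemma uses a splitting inequality of the kind familiar from Sybil-proof referral schemes [2].

**Lemma 4.** *Either revenue is negative at every such profile, or $u_i(0,v_{-i})\le\eta$ for all $i\in\{1,\dots,n\}$ and all $v_{-i}$.*

*Proof.* Let $\Delta$ be the supremum of $-\mathcal R$ over all untrusted directed paths, of any positive length, with bids in $[0,a_1]$. The first dummy can cut her edge and fake any such profile. So she is always paid at least $\Delta$. The others pay at most $a_1$ in total, by IR. If $\Delta>a_1$, revenue is therefore always negative.

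Suppose $\Delta\le a_1$. On each of these paths, total utility is $\mathcal{SW}-\mathcal R\le2a_1$. By IR, each buyer's utility is then at most $2a_1$.

When $v_i=0$, buyer $i$ is the middle of a block of $2\ell+1$ zero bids. Keep the rest of the path fixed and vary the length of this block. Let $z(j,j')\ge0$ be the utility of the block member with $j$ members before her and $j'$ after her. She can split into two consecutive identities, so
$$z(j,j')\ \ge\ z(j+1,j')+z(j,j'+1).$$
Iterating gives $2a_1\ge z(0,0)\ge\binom{2\ell}{\ell}z(\ell,\ell)$. ∎

### D.3 The Potential

The first alternative of Lemma 4 already gives the required revenue bound, so assume the second. From now on, indices refer only to buyers $1,\dots,n$. For $y\ge0$, define
$$U_i(y)=\sup_{z\in\prod_{j\ge i}[0,a_j]}\ \mathbb E_{v_{<i}}\sum_{j\ge i}\big(y\pi_j-t_j\big)(v_{<i},z),\qquad U_{n+1}\equiv0 .$$

Buyer $i$ can forge the whole path after her. By IR, the copies of dummies contribute a nonnegative amount to her utility. So for every $x\in[0,a_i]$ and all later bids $w$,
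$$\mathbb E_{v_{<i}}\,u_i(v_{<i},x,w)\ \ge\ U_i(x).\tag{4}$$

The function $U_i$ is a supremum of affine functions with slopes in $[0,1]$. It is finite by (4), and taking $z=0$ shows that $U_i(0)\ge0$. Hence
$$U_i(y)=U_i(0)+\int(y-p)^+\,d\mu_i(p)$$
for a nonnegative measure $\mu_i$ on $[0,\infty)$ of mass at most one. The right derivative of $U_i$ at $y$ is $\mu_i([0,y])$.

**Lemma 5.** *For every $i$ and every $y\in[0,a_i]$,*
$$U_{i+1}(y)\ \le\ \int(y-p)^+F_i(p)\,d\mu_i(p)+\frac{\eta y}{\lambda_i},\tag{5}$$
$$\mathbb E[t_i]\ \le\ \int_{[0,a_i]}p\,(1-F_i(p))\,d\mu_i(p).\tag{6}$$

*Proof.* Drop the subscript $i$ from $U,\mu,F,a,q,\lambda$, and put $f=F'$. Fix the later bids $w$. When $i$ bids $x$, let $u(x)$, $\pi(x)$ and $t(x)$ be her utility, winning probability and payment, averaged over $v_{<i}$.

Truthfulness makes $u$ convex and Lipschitz, with $u'=\pi$ almost everywhere. We also have $u\ge U$ by (4), and $u(0)\le\eta$. Define
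$$g(x,y)=\mathbb E_{v_{<i}}\sum_{j>i}(y\pi_j-t_j)(v_{<i},x,w).$$
By the definition of $U$, for $x\in[0,a]$ and all $y\ge0$,
$$u(x)+(y-x)\pi(x)+g(x,y)\ \le\ U(y).\tag{7}$$

*Proof of (5).* Setting $y=x$ in (7) gives $g(x,x)\le0$. Since $g$ is nondecreasing in $y$, we get $g(x,y)\le0$ whenever $y\le x$. So for $y\le a$,
$$\mathbb E_x\,g(x,y)\ \le\ F(y)U(y)-L[u],\qquad\text{where } L[u]=\int_0^y\big(u(x)+(y-x)u'(x)\big)f(x)\,dx .$$

Integration by parts, with $f(0)=1/\lambda$, gives
$$L[u]=\int_0^y u(x)\big(2f(x)-(y-x)f'(x)\big)\,dx-\frac{y\,u(0)}{\lambda}.$$
The weight in this integral is positive, because $f$ is decreasing. Since $u\ge U$ and $u(0)-U(0)\le\eta$, we obtain $L[u]\ge L[U]-\eta y/\lambda$.

Finally,
$$F(y)U(y)-L[U]=\int_0^y\!\!\int_{(x,y]}(y-p)\,d\mu(p)\,f(x)\,dx=\int(y-p)^+F(p)\,d\mu(p).$$
Taking the supremum over $w$ gives (5).

*Proof of (6).* All later bids are below $a$. So IR gives $g(a,y)\ge0$ for $y>a$. By (7) and $u(a)\ge U(a)$, we have $(y-a)\pi(a)\le U(y)-U(a)$. Letting $y\downarrow a$ yields $\pi(a)\le\mu([0,a])$.

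Substituting $t(x)=x\pi(x)-u(x)$ and integrating by parts,
$$\mathbb E_x\,t(x)=aq\,\pi(a)-q^2u(a)-\int_0^a u(x)\frac{2\lambda^2}{(x+\lambda)^3}\,dx .$$
Now use the bound on $\pi(a)$, together with $u(x)\ge\int(x-p)^+d\mu(p)$. The right side is at most
$$\int_{[0,a]}\Big[aq-q^2(a-p)-\int_p^a\frac{2\lambda^2(x-p)}{(x+\lambda)^3}\,dx\Big]d\mu(p)=\int_{[0,a]}\frac{\lambda p}{p+\lambda}\,d\mu(p).$$
Averaging over $w$ gives (6). ∎

To finish, define the potential $P_i=\int\psi_{i-1}\,d\mu_i$. Then $P_1\le1$ and $P_{n+1}=0$. By Lemma 3, inequality (5), and the identity $\int y\,d\nu_i(y)=\psi_i(0)=B_i(1)$,
$$P_{i+1}\ \le\ \int U_{i+1}\,d\nu_i\ \le\ \int_{[0,a_i]}F_i\,\psi_i\,d\mu_i+\frac{\eta B_i(1)}{\lambda_i}.$$

Add (6), and apply (3) and $\psi_{i-1}\ge0$. This gives
$$\mathbb E[t_i]+P_{i+1}\ \le\ P_i+\frac{\eta B_i(1)}{\lambda_i}.$$

Dummies pay at most zero, so summing over $i$ yields
$$\mathbb E[\mathcal R]\ \le\ 1+\frac{2a_1}{\binom{2\ell}{\ell}}\sum_{i=1}^n\frac{B_i(1)}{\lambda_i}.$$

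This bound does not depend on the mechanism, and it tends to $1$ as $\ell\to\infty$. By Lemma 2, the priors can be chosen beforehand with $\mathrm{OPT}$ arbitrarily close to $\mathcal C^*$. This proves part 2. ∎
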